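# A Short Proof of the Regret Bound for Forest-based Online Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*How much theory does it take to show that a random forest learns to make good decisions online?* Ye, Lin, Xie and Lui stated a regret bound of $o(T^{(1+\beta+\omega)/2})$ for their $\epsilon$-decreasing multi-action forest. Their proof develops a quantitative central limit theorem for forests and treats the bandit's data as i.i.d. We give an elementary proof from three short lemmas. It applies to the data that the algorithm really collects, allows any number of trees, and needs neither honesty nor symmetry. The original statement leaves the subsample size open. We obtain its rate for every fixed leaf size over a range of subsample sizes, and at the size $n^\beta$ used in the original proof once the leaf size exceeds a constant depending on $\omega$. Under that proof's i.i.d. premise, one more paragraph gives the rate for its estimator at every fixed leaf size.

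## 1 Introduction

A web service that chooses an action for each arriving user can predict the outcomes with a random forest, play the best prediction, and occasionally explore. Ye, Lin, Xie and Lui [1] call this algorithm Fst. Its regret bound, their Theorem 7, is the theorem singled out in their abstract and is the subject of this paper. Example 1 shows why the analysis needs care.

**Example 1.** A site chooses between two ad positions. An early user happens to click on the first position, so later users see that position more often. The later *actions* now carry information about the earlier *reward*. Even a tree that ignores rewards when it splits can have leaves that depend on them. Shuffling the records makes them exchangeable, but does not make them independent.

There are two ways to bound the forest's error.

**Asymptotic normality.** The proof in [1, Appendix C.3] adapts the theory of Wager and Athey [2]. It uses Hájek projections, potential nearest neighbors, Lyapunov's condition and a Berry–Esseen-type bound. Its last step shuffles the bandit's data and regards them as i.i.d.

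**Counting boxes (this paper).** Every leaf is a box, and boxes cut only polynomially many subsets out of $n$ points. One martingale inequality and a union bound therefore control all possible leaves, however they were chosen.

This paper makes three contributions.

- **An elementary proof.** Theorem 1 bounds the regret of Fst as it is defined in [1, Eq. (7) and BanditOracle 3]. The proof imports no result about forests.
- **Adaptive data and fewer assumptions.** The proof handles the dependence in Example 1. It drops honesty, symmetry, positive variance and smoothness of the second moment.
- **A short replacement for the original argument.** The appendix of [1] analyzes a different leaf estimate from the one in its algorithm. Theorem 2 recovers the rate for that estimate under the appendix's own premise and parameters.

The coverage is not complete. Section 3.2 states which cases remain unproved for adaptive data.

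## 2 Model & Problem Formulation

### 2.1 Model of the Environment

In round $t$ the decision maker sees a context $x_t$, chooses $a_t\in[K]$, and receives $y_t=Y_t(a_t)$. The vectors $(x_t,Y_t(1),\dots,Y_t(K))$ are i.i.d. and independent of the algorithm's internal randomness. Write $\mu(x,a)=\mathbb E[Y_t(a)\mid x_t=x]$.

**Assumption 1 (regularity).** Contexts are uniform on $[0,1]^d$. For each $a$, the function $\mu(\cdot,a)$ is Lipschitz and $\mathbb E[\,|Y_t(a)-\mu(x_t,a)|^3\mid x_t]\le M$.

These conditions are among those of [1, Theorem 7]. They bound the conditional variances by $\sigma^2=M^{2/3}$.

### 2.2 The Decision Problem

We measure performance by the regret
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a\mu(x_t,a)-\mu(x_t,a_t)\Big).$$
As in [1, Theorem 7], no logged data are used.

## 3 Forest-based Online Decisions

### 3.1 The Algorithm

After $n$ rounds, Fst grows $B\ge1$ trees by recursive axis-parallel splitting, each on a fresh random subsample. For one tree, let $S\subseteq[n]$ index its subsample, or the $\mathcal I$-half in the case of a double-sample tree [2]. Thus $S$ is a uniformly random set of a prescribed size $s=s_n$, independent of the data.

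Let $L(x)$ be the leaf containing $x$. Following [1, Eq. (7)], the tree averages the collected outcomes in that leaf:
$$\hat L(x,a)=\operatorname{average}\{y_i: i\le n,\ x_i\in L(x),\ a_i=a\}.\tag{1}$$
An empty average is $0$. The forest's estimate $\hat\mu_n(x,a)$ is the mean of (1) over the trees.

In round $t=n+1$, Fst plays a uniformly random action with probability $\epsilon_t$. Otherwise it maximizes $\hat\mu_n(x_t,\cdot)$.

**Definition 1 (random-split).** Given that a node is split, and given the splits of its ancestors, each coordinate is used with probability at least $\pi/d$. Here $0<\pi\le1$ is a constant.

**Definition 2 ($\alpha$-regular).** For a leaf size $m=m_n\ge1$:

1. Each split leaves at least a fraction $\alpha$ of the node's points of $S$ on each side.
2. Each leaf has at least $m$ points of $S$ with each action.
3. Each leaf has fewer than $2m$ points of $S$ with some action.

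**Assumption 2 (trees).** The trees are random-split. Each is $\alpha$-regular with probability $1-O(1/n)$, where $0<\alpha\le0.2$.

The paper [1] assumes regularity without exception. We allow rare failures because a subsample may miss an action entirely.

The parameters are those of [1]:
$$A=\frac{\pi}{d}\,\frac{\log(1/(1-\alpha))}{\log(1/\alpha)},\qquad \gamma=\frac{A}{2+3A},\qquad \beta=1-2\gamma,\qquad \epsilon_t=t^{-\gamma}.$$
Note that $1-\gamma=(1+\beta)/2$.

### 3.2 Regret Analysis

**Theorem 1 (regret of Fst).** *Suppose Assumptions 1 and 2 hold, and $c_1n^{1/2}\le s/m\le c_2n^\beta$ for constants $c_1,c_2>0$ and all large $n$. Then, for any number of trees, $R(T)=O(T^{1-\gamma/3}\log^2T)$, so $R(T)/T\to0$. Moreover, for any $\omega>0$,*
$$\lim_{T\to\infty}\frac{R(T)}{T^{(1+\beta+\omega)/2}}=0\tag{2}$$
*in each of the following cases:*

- *(a) $m\ge(4d+2)/\omega$ for all large $n$;*
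- *(b) each regular tree has $O(n^{\beta-\gamma})$ leaves, as it does whenever $s/m=O(n^{\beta-\gamma})$;*
- *(c) $d=1$ and $s=O(n^\beta)$.*

*In cases (b) and (c), and whenever $m\ge\log n$, we have $R(T)=O(T^{(1+\beta)/2}\log^2T)$.*

The limit (2) and $R(T)/T\to0$ are the two conclusions of [1, Theorem 7]. That statement names no subsample size, while its proof takes $s=n^\beta$ with $m$ fixed. Case (b) covers every fixed $m$ with $n^{1/2}\le s\le n^{\beta-\gamma}$. Case (a) covers $s=n^\beta$, and gives (2) for all $\omega$ at once if $m\to\infty$, however slowly.

The appendix of [1] averages only over $i\in S$ in (1). Following [2], it then averages the trees over all subsamples and all internal randomness. Call this estimate $\tilde\mu_n$.

**Theorem 2 (subsample averages).** *Suppose Assumptions 1 and 2 hold, $m$ is fixed, and $s\asymp n^\beta$. Suppose the trees are honest (splits do not use the outcomes in $S$) and symmetric (the order of the observations is irrelevant). Suppose, as in [1], that the $n$ observations are i.i.d., that $a_i$ is independent of the potential outcomes given $x_i$, and that $\mathbb P[a_i=a\mid x_i]\ge\epsilon_n/K$ for all $a$. Then, for an independent uniform context $x$,*
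$$\mathbb E|\tilde\mu_n(x,a)-\mu(x,a)|=O(\epsilon_n).$$

If the i.i.d. premise is granted in every round, Theorem 2 and inequality (9) below give $R(T)=O(T^{(1+\beta)/2})$. This is slightly stronger than the conclusion drawn from that premise in [1].

**What is not proved.** Two cases remain open for adaptive data.

- For the estimate (1), take $d\ge2$, fixed $m$, and $n^{\beta-\gamma}\ll s\le n^\beta$. We prove sublinear regret, and (2) for $\omega\ge(4d+2)/m$, but not (2) for arbitrarily small $\omega$.
- For $\tilde\mu_n$, we claim nothing without the i.i.d. premise.

The argument of [1] relies on that premise, so it does not settle either case.

## 4 Related Works

**Forests.** Wager and Walther [3] proved concentration of leaf averages uniformly over boxes. Bettinger, Portier and Saumard [4] obtain such bounds by counting the subsets that cells cut out of the covariates, and apply them to $\alpha$-regular random-split trees. Bettinger and Portier [5] study trees grown on small resamples whose leaves average all the data. They compare resample counts with full counts and require order $\log n$ resampled points per leaf. These are the closest works. Our use of boxes follows them, but their results concern i.i.d. regression.

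Shrinking leaf diameters under random splits go back to Meinshausen [6], with rates in [2, 7]. Lemma 2 is a version averaged over the context. Case (c) uses the nearest-neighbor view of Lin and Jeon [8]. The variance bound in Theorem 2 is Hoeffding's [9], and [1, 2] use its counterpart for the Hájek projection.

**Martingales.** Lemma 3 is a cubic variant of the exponential supermartingale of Bercu and Touati [10, Lemma B.1]; see also [11]. What we add is the way the tools fit together. Exploration bounds a leaf's volume by its sample count. After averaging over the next context, this controls both small leaves and heavy tails.

**Bandits.** Decreasing random exploration with nonparametric regression was studied by Yang and Zhu [12], and the reduction (9) is standard. Other tree-based bandits, such as [13, 14], use different algorithms. We know of no other proof of [1, Theorem 7].

## 5 Conclusions

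The regret of Fst depends only on the forest's mean absolute error at a fresh context, so no limiting distribution is needed. Counting boxes bounds this error even for adaptive data. It remains open whether the exact exponent holds for adaptive data when $d\ge2$, $s=n^\beta$ and the leaf size is fixed.

# Appendices

## A Proofs

Take $n$ large and consider one tree. Write $\epsilon=n^{-\gamma}$, so that $n^\beta=\epsilon^2n$, and let $\eta_i=y_i-\mu(x_i,a_i)$. The constant $C$ does not depend on $n$ or $m$ and may change between lines.

A *box* $Q\subseteq[0,1]^d$ is a product of intervals, and $|Q|$ is its volume. For $J\subseteq[n]$, let $N_J(Q)$ count the $i\in J$ with $x_i\in Q$, and let $N_J(Q,a)$ count those that also have $a_i=a$. We omit $J$ when $J=[n]$.

Intervals cut at most $(n+1)^2$ subsets out of $n$ points on a line. Hence boxes cut at most $(n+1)^{2d}$ subsets out of $x_1,\dots,x_n$.

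### A.1 Regret Bound for Fst (Theorem 1)

The proof has four steps. We count the points in boxes, bound the diameter of a leaf, bound the noise in a box, and sum the errors.

**Step 1: Counts.**

**Lemma 1.** *With probability $1-O(1/n)$, for all boxes $Q$, all actions $a$, and $J\in\{S,[n]\}$,*
$$\big|N_S(Q)-s|Q|\big|\le s|Q|/20+C\log n,\tag{3}$$
$$N_J(Q,a)\ge \frac{\epsilon\,(\#J)\,|Q|}{2K}-C\log n,\tag{4}$$
$$N_S(Q,a)\ge m\ \Longrightarrow\ N(Q,a)\ge\frac{mn}{es}\,n^{-(2d+1)/m}.\tag{5}$$

*Proof.* Condition on $S$. The count $N_S(Q)$ is binomial with mean $s|Q|$. The count $N_J(Q,a)$ is at least the number of rounds $i\in J$ that have $x_i\in Q$ and explore with action $a$. This number is a sum of independent indicators, with mean at least $\epsilon(\#J)|Q|/K$.

For any sum $X$ of independent indicators, Bernstein's inequality gives
$$\mathbb P\big[|X-\mathbb EX|>\mathbb EX/20+u\big]\le2e^{-u/41}.$$
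A union bound proves (3) and (4) for the $O(n^{2d})$ boxes with corners in $n^{-1}\mathbb Z^d$. Every box lies between two such boxes, the inner one possibly empty, whose volumes are within $2d/n$ of its own. Passing to these changes the bounds by $O(1)$.

For (5), condition on the data instead. A fixed set of $N$ indices has at least $m$ members in $S$ with probability at most
$$\binom Nm(s/n)^m\le\Big(\frac{eNs}{mn}\Big)^m.$$
This is at most $n^{-2d-1}$ when $N$ is below the threshold in (5). There are at most $K(n+1)^{2d}$ sets to consider. ∎

Let $G$ be the event that the tree is regular and (3)–(5) hold. Then $\mathbb P[G^c]=O(1/n)$.

**Step 2: Diameters.**

**Lemma 2.** *For an independent uniform context $x$, we have $\mathbb E\operatorname{diam}L(x)=O(\epsilon)$.*

*Proof.* Put $v=\epsilon^{1/A}$, and choose the integer $D$ with $\alpha^{D+1}<v\le\alpha^D$. The lower bound on $s/m$ gives $\epsilon sv\ge c_1mn^{\gamma/2}$.

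On $G$, a node $Q$ of depth at most $D$ has $N_S(Q)\ge sv\gg\log n$. So (3) gives
$$0.9\,s|Q|\le N_S(Q)\le1.1\,s|Q|.$$
This has two consequences. First, $|Q|\ge v/1.1$, so (4) gives $N_S(Q,a)\ge2m$ for every $a$, and $Q$ must be split. Second, each split at depth less than $D$ is *balanced*, meaning that each child gets at least a fraction $0.8\alpha$ of the volume.

Fix a coordinate $j$, and let $\ell_j(Q)$ be the corresponding side length. Without conditioning on $G$, define
$$\Phi_k=\sum_Q|Q|\,\ell_j(Q).$$
The sum runs over the depth-$k$ nodes that are split and whose ancestors' splits are all balanced.

The children of such a node contribute at most $|Q|\ell_j(Q)$ to $\Phi_{k+1}$, and contribute nothing if its split is unbalanced. A balanced split along $j$, in proportions $u$ and $1-u$, multiplies the contribution by at most $u^2+(1-u)^2=1-2u(1-u)$. Since $\alpha\le0.2$,
$$2u(1-u)\ge1.6\alpha(1-0.8\alpha)\ge\frac{\alpha}{1-\alpha}\ge\kappa:=\log\frac1{1-\alpha}.$$
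Definition 1 now gives
$$\mathbb E\Phi_{k+1}\le(1-\kappa\pi/d)\,\mathbb E\Phi_k\le e^{-\kappa\pi/d}\,\mathbb E\Phi_k=\alpha^A\,\mathbb E\Phi_k.$$
Thus $\mathbb E\Phi_D\le\alpha^{AD}\le\alpha^{-A}\epsilon$.

On $G$, every leaf lies in a node counted by $\Phi_D$, so $\int\ell_j(L(x))\,dx\le\Phi_D$. Sum over $j$ and add $\sqrt d\,\mathbb P[G^c]$. ∎

Condition 3 of Definition 2 is used only here. It may be replaced by the requirement that all nodes of depth at most $D$ are split.

**Step 3: Noise.**

**Lemma 3.** *Fix $\lambda>0$. With probability $1-O(1/n)$, uniformly in $\lambda$, every set $I=\{i\le n:x_i\in Q,\ a_i=a\}$ defined by a box $Q$ and an action $a$ satisfies*
$$\Big|\sum_{i\in I}\eta_i\Big|\le\lambda\sigma^2\,\#I+\lambda^2\sum_{i\in I}|\eta_i|^3+\frac{(2d+1)\log n}{\lambda}.\tag{6}$$

*Proof.* For all real $u$ we have $e^{u-|u|^3}\le1+u+u^2$. Indeed, $e^u\le1+u+u^2$ for $u\le1$, and the left side is below $1$ for $u>1$.

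Condition on $x_1,\dots,x_n$, and fix $Q$, $a$ and a sign. Given also the history up to and including the choice of $a_i$, membership of $i$ in $I$ is known, and $\eta_i$ has mean zero and variance at most $\sigma^2$. Taking $u=\pm\lambda\eta_i$ shows that each successive factor of
$$\prod_{i=1}^n\exp\Big(\mathbf 1_{\{i\in I\}}\big(\pm\lambda\eta_i-\lambda^3|\eta_i|^3-\lambda^2\sigma^2\big)\Big)$$
has conditional mean at most $1$.

By Markov's inequality, the product exceeds $n^{2d+1}$ with probability at most $n^{-2d-1}$. Take a union bound over the two signs, the $K$ actions and the $(n+1)^{2d}$ subsets of contexts. Taking logarithms gives (6). ∎

**Step 4: Regret.**

Fix $a$. On $G$, every leaf $L$ has $N(L,a)\ge1$, so (4) with $J=[n]$ yields
$$\frac{|L|}{N(L,a)}\le\frac{C\log n}{\epsilon n}.\tag{7}$$
Put $V=\mathbf 1_G\sum_L|L|/N(L,a)$. We claim that $\mathbb EV=O(\rho\,\epsilon^2\log n)$ for the following deterministic values $\rho\ge1$.

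- *In general, $\rho=1/\epsilon$.* Sum (7) over the at most $s/m=O(\epsilon^2n)$ leaves.
- *For case (a), $\rho=n^{(2d+1)/m}$.* Use (5) and $\sum_L|L|=1$. This choice is valid for every $m$. It is at most $n^{\omega/2}$ in case (a), and is bounded if $m\ge\log n$.
- *For case (b), $\rho=1$.* Sum (7) over the $O(\epsilon^3n)$ leaves.
- *For case (c), $\rho=1$.* Fix $x$ and the data, and let $N=N(L(x),a)$. If the tree is regular and $N\le k$, then $S$ contains one of the $k$ nearest action-$a$ observations on one of the two sides of $x$. This has probability at most $2ks/n$. Since
$$\frac1N=\frac1n+\sum_{k=1}^{n-1}\frac{\mathbf 1_{\{N\le k\}}}{k(k+1)},$$
integrating over $x$ gives $\mathbb EV=O((s/n)\log n)$.

Apply Lemma 3 with $\lambda=\epsilon\rho^{1/3}$, and let $G'$ be the event that both $G$ and (6) hold. For each leaf, multiply (6) by $|L|/N(L,a)$. Sum over the leaves, using (7) on the cubic term. Since $\mu$ is Lipschitz, on $G'$ we obtain
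$$\begin{aligned}\int|\hat L(x,a)-\mu(x,a)|\,dx\le{}& C\int\operatorname{diam}L(x)\,dx+\lambda\sigma^2\\&+\frac{C\lambda^2\log n}{\epsilon n}\sum_{i\le n}|\eta_i|^3+\frac{CV\log n}{\lambda}.\end{aligned}$$
By Lemma 2 and $\mathbb E|\eta_i|^3\le M$, each term has expectation $O(\epsilon\rho^{2/3}\log^2n)$.

Outside $G'$, the error is at most $C+\max_i|\eta_i|$. By Hölder's inequality, this contributes at most
$$O(1/n)+(nM)^{1/3}\,O(n^{-2/3})=O(\epsilon),$$
because $\gamma<1/3$. The context $x_{n+1}$ is uniform and independent of the forest. Averaging over the trees therefore gives
$$\mathbb E|\hat\mu_n(x_{n+1},a)-\mu(x_{n+1},a)|=O(\epsilon\rho^{2/3}\log^2n).\tag{8}$$

An exploration round loses at most a constant, since $\mu$ is bounded. A greedy round loses at most twice the largest estimation error. Hence the expected regret in round $n+1$ is at most
$$C\epsilon_n+2\sum_{a\in[K]}\mathbb E|\hat\mu_n(x_{n+1},a)-\mu(x_{n+1},a)|.\tag{9}$$

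Insert (8) and sum over $n<T$. The finitely many initial rounds cost $O(1)$. The three bounds $\rho=1/\epsilon$, $\rho\le n^{\omega/2}$ and $\rho=O(1)$ give, respectively,
$$R(T)=O(T^{1-\gamma/3}\log^2T),\qquad O(T^{1-\gamma+\omega/3}\log^2T),\qquad O(T^{1-\gamma}\log^2T).$$
Since $1-\gamma=(1+\beta)/2$, all the claims follow. ∎

### A.2 Error Bound for Subsample Averages (Theorem 2)

Given $S$, the count $N_S(Q,a)$ is now itself binomial, with mean at least $\epsilon s|Q|/K$. So (3) and (4) hold for $J=S$ by the same proof. Lemma 2 uses no other counts, so it holds too.

Fix $x$. A tree's estimate is $H=\sum_{i\in S}w_iy_i$. The weights are nonnegative and sum to at most $1$, with equality for a regular tree. By honesty and the i.i.d. premise, the $\eta_i$ with $i\in S$ are centered and have variance at most $\sigma^2$, given the contexts, actions and weights. Therefore
$$|\mathbb EH-\mu(x,a)|\le C\,\mathbb E\operatorname{diam}L(x)+O(1/n),\qquad \mathbb EH^2\le C.$$

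Let $r\le2s+1$ be the size of the whole subsample. Permute the data at random, form $q=\lfloor n/r\rfloor$ disjoint blocks of size $r$, and grow one tree on each. The mean of these $q$ independent estimates has variance at most $C/q$. Its conditional expectation given the data is $\tilde\mu_n(x,a)$. Hence
$$\mathbb E\tilde\mu_n(x,a)=\mathbb EH,\qquad \operatorname{Var}\tilde\mu_n(x,a)\le C/q=O(\epsilon^2).$$
Add the bias and the standard deviation, integrate over $x$, and apply Lemma 2. ∎
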